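# On the Sets Where Local Minima of Integral Functionals are Global

Claude

*Autonomous unpublished manuscript*

**Abstract.** Giner and Bonanno showed that local minima of integral functionals, and more generally of strictly increasing functionals, are global on decomposable sets. We solve the converse problem for a closed subset $X$ of a separable space $L^p$, $1\le p<\infty$, over a σ-finite non-atomic measure, with the norm topology. The following are equivalent: all local minima in $X$ of all Carathéodory integral functionals of $p$-growth are global; any two elements of $X$ can be evenly mixed within $X$, up to a small error; Lyapunov's convexity theorem holds on $X$ up to closure; finite minimax problems have no duality gap; $X$ is a point, or every sublevel set above the infimum is homeomorphic to Hilbert space. For arbitrary measurable integrands the necessary and sufficient condition is exact mixing, and for Bonanno's class it is decomposability itself. For Dirichlet problems defined by a homogeneous constant-coefficient operator of constant rank, the first property holds exactly when the wave cone is a linear space.

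**Mathematics Subject Classification (2020):** Primary 49K27; Secondary 49J45, 57N20, 90C26.

**Key words:** Integral functional, increasing functional, decomposable set, hidden convexity, global optimization.

One of the first things to ask of a nonconvex problem is whether its local minima must be global. For a single function, the question can be studied through its level sets (see [13], [22]).

For integral functionals, a property of the domain alone can settle it. Giner [12] proved that on a decomposable set every local minimum of every integral functional is global, and Bonanno [4] extended this to strictly increasing functionals. Saint Raymond [16] proved that integral functionals on $L^p$ have connected sublevel sets. Decomposability, however, is a severe requirement: differential constraints and prescribed marginals usually destroy it. To our knowledge, it was not known on which sets these conclusions hold.

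In this paper we answer that question for closed subsets of $L^p$. The main result (Theorem 1) is that *hidden convexity is the only possible reason for the absence of non-global local minima*. If no Carathéodory integral functional of $p$-growth has such a minimum in $X$, then $X$ has the convexity property of Lyapunov's theorem, and conversely. Moreover, unless $X$ is a point, all sublevel sets above the infimum are then homeomorphic to $\ell^2$. In finite-dimensional targets it is enough to test smooth integrands (Theorem 2). We then determine the closed sets on which the theorems of [12] and [4] hold in their full generality (Theorems 3 and 4), and we apply the results to differential constraints (Theorems 5 and 6).

We fix a σ-finite non-atomic measure space $(T,\mathcal F,\mu)$ with $\mu(T)>0$ and $L^1(T)$ separable, a real separable Banach space $E$, and $1\le p<\infty$. The letter $X$ always denotes a **non-empty closed** subset of $L^p=L^p(T,E)$, and local minima refer to the norm topology on $X$. For $u,v\in L^p$ and $A\in\mathcal F$, put
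$$[u,v]_A=1_Au+1_{T\setminus A}v .$$
Thus $X$ is decomposable if $[u,v]_A\in X$ for all $u,v\in X$ and $A\in\mathcal F$.

Let $\mathcal C$ be the linear space of functions $f:T\times E\to\mathbb R$ that are measurable in $t$, continuous in $z$, and satisfy $|f(t,z)|\le a(t)+c\|z\|^p$ for some $a\in L^1(T)$ and $c\ge0$. For $f\in\mathcal C$, the map $u\mapsto f(\cdot,u(\cdot))$ is continuous from $L^p$ to $L^1(T)$, and we put
$$I_f(u)=\int_T f(t,u(t))\,d\mu .$$
Constants are functionals of this form. With $\kappa(z)=\|z\|^{p-1}z$, the map $u\mapsto\kappa\circ u$ is a homeomorphism of $L^p$ onto $L^1(T,E)$. Hence
$$d(u,v)=\int_T\|\kappa(u(t))-\kappa(v(t))\|\,d\mu$$
is a complete metric that induces the norm topology. Each function $d(\cdot,v)$ equals $I_f$ for some $f\in\mathcal C$.

DEFINITION 1. A sequence $\{A_n\}$ in $\mathcal F$ is *halving* if $\int_{A_n}h\,d\mu\to\frac12\int_Th\,d\mu$ for every $h\in L^1(T)$.

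Halving sequences exist, by Lyapunov's theorem and the separability of $L^1(T)$.

DEFINITION 2. The set $X$ is *approximately splittable* if for all $u,v\in X$ there are a halving sequence $\{A_n\}$ and $w_n\in X$ with $\|w_n-[u,v]_{A_n}\|_p\to0$. It is *splittable* if the halving sequence can always be chosen so that $[u,v]_{A_n}\in X$ for all $n$.

Decomposable sets are splittable. The point of the definition is that the sets $A_n$ may depend on $u$ and $v$.

DEFINITION 3. A metric space $(Y,d)$ *has approximate barycentres* if, for all points $y_1,\dots,y_k\in Y$, all weights $\theta_i\ge0$ with sum $1$, every compact $K\subseteq Y$ and every $\varepsilon>0$, there is $b\in Y$ such that
$$\Big|d(b,z)-\sum_i\theta_i\,d(y_i,z)\Big|\le\varepsilon\qquad(z\in K).$$
We call $b$ a $(K,\varepsilon)$-barycentre.

We use Ekeland's principle [9] in the following form. If $\Phi$ is continuous and bounded below on a complete metric space $(Y,\varrho)$, $u_0\in Y$ and $\varepsilon>0$, then there is $u\in Y$ which minimizes $\Phi+\varepsilon\varrho(\cdot,u)$ and satisfies $\Phi(u)+\varepsilon\varrho(u,u_0)\le\Phi(u_0)$.

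The first lemma is the step that leads from local minima to convexity.

LEMMA 1. *Let $(Y,\varrho)$ be a complete metric space and let $F:Y\to\mathbb R^k$ be 1-Lipschitz. Suppose that, for all $\lambda\in\mathbb R^k$, $\varepsilon>0$ and $u\in Y$, if $u$ is a local minimum of $\lambda\cdot F+\varepsilon\varrho(\cdot,u)$, then it is a global minimum. Then $\overline{F(Y)}$ is convex.*

*Proof.* Let $v_1,v_2\in Y$ and $y=\frac12(F(v_1)+F(v_2))$. It suffices to show that $y\in\overline{F(Y)}$. Put $\Phi=\frac12|F-y|^2$ and fix $\eta>0$. Choose $u_0$ with $\Phi(u_0)\le\inf\Phi+\eta$, and then $\varepsilon>0$ with $\varepsilon\varrho(u_0,v_j)\le\eta$ for $j=1,2$. The point $u$ given by Ekeland's principle satisfies $\varepsilon\varrho(u,u_0)\le\eta$, so $\varepsilon\varrho(u,v_j)\le2\eta$.

Put $\lambda=F(u)-y$. For every $w\in Y$,
$$-\varepsilon\varrho(w,u)\le\Phi(w)-\Phi(u)\le\lambda\cdot(F(w)-F(u))+\tfrac12\varrho(w,u)^2 .$$
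So $u$ minimizes $\lambda\cdot F+2\varepsilon\varrho(\cdot,u)$ on the ball of radius $2\varepsilon$ about $u$. By hypothesis it does so on $Y$. Therefore
$$\lambda\cdot(F(u)-F(v_j))\le2\varepsilon\varrho(u,v_j)\le4\eta\qquad(j=1,2).$$
Averaging over $j$ gives $|F(u)-y|^2\le4\eta$, and $\eta$ is arbitrary. □

The next two lemmas lead from convexity to topology. The numbers $s_v$ below are the barycentric coordinates of $s$.

LEMMA 2. *Let $(Y,d)$ be complete and have approximate barycentres, and let $P$ be a locally finite simplicial complex. Assign a point $y_v\in Y$ to each vertex $v$, and a compact set $K_\sigma\subseteq Y$ and a number $\varepsilon_\sigma>0$ to each closed simplex $\sigma$. Then there is a continuous $g:P\to Y$ such that*
$$\Big|d(g(s),z)-\sum_v s_v\,d(y_v,z)\Big|\le\varepsilon_\sigma\qquad(s\in\sigma,\ z\in K_\sigma).$$

*Proof.* Let $P_j$ be the $j$-th barycentric subdivision of $P=P_0$. Write $\hat\tau$ for the centre of a simplex $\tau$ and $|\tau|$ for the number of its vertices. Put $g(v)=y_v$ at the vertices of $P_0$.

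Suppose $g$ is defined at the vertices of $P_j$. For the simplices $\tau$ of $P_j$ with $|\tau|\ge2$ we define $g(\hat\tau)$ by induction on $|\tau|$. It is a $(K,\varepsilon)$-barycentre, with equal weights, of the values of $g$ at the vertices of $\tau$. Here $\varepsilon=2^{-j-1}\min\{\varepsilon_\sigma:\sigma\in P,\ \sigma\supseteq\tau\}$, and $K$ is the union of:

- the sets $K_\sigma$ with $\sigma\in P$, $\sigma\supseteq\tau$;
- the values of $g$ at the vertices of the simplices of $P_j$ that contain $\tau$;
- the points $g(\hat\tau')$, where $\tau'$ is a proper face of $\tau$.

The set $K$ is compact by local finiteness.

Fix $\sigma\in P$, of dimension $N\ge1$, and put $\varepsilon_j=2^{-j-1}\varepsilon_\sigma$. Let $m_j$ be the largest distance between the values of $g$ at the ends of an edge of $P_j$ contained in $\sigma$. An edge of $P_{j+1}$ in $\sigma$ joins $\hat\tau$ and $\hat\tau'$, where $\tau'\subsetneq\tau\subseteq\sigma$ are simplices of $P_j$. Using the defining property first of $g(\hat\tau)$ and then of $g(\hat\tau')$, we get
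$$d(g(\hat\tau),g(\hat\tau'))\le\frac1{|\tau||\tau'|}\sum_{v,v'}d(g(v),g(v'))+2\varepsilon_j ,$$
where $v$ and $v'$ range over the vertices of $\tau$ and $\tau'$. At least $|\tau'|$ terms of the sum vanish. Hence $m_{j+1}\le\frac N{N+1}m_j+2\varepsilon_j$, and so $\sum_jm_j<\infty$.

Fix $y_*\in Y$. The map $\iota y=d(y,\cdot)-d(y_*,\cdot)$ is an isometry of $Y$ onto a closed subset of $\ell^\infty(Y)$. Let $G_j:P\to\ell^\infty(Y)$ be affine on the simplices of $P_j$ and equal to $\iota\circ g$ at their vertices. The difference $G_{j+1}-G_j$ is affine on the simplices of $P_{j+1}$, and its value at $\hat\tau$ is $\iota g(\hat\tau)-|\tau|^{-1}\sum_v\iota g(v)$. Thus, for $s\in\sigma$ and $z\in K_\sigma$,
$$\|G_{j+1}(s)-G_j(s)\|_\infty\le m_{j+1},\qquad|G_{j+1}(s)(z)-G_j(s)(z)|\le\varepsilon_j .$$
So $G_j$ converges uniformly on each simplex to a continuous map $G$. Since $\operatorname{dist}(G_j(s),\iota Y)\le m_j$, the map $G$ takes values in $\iota Y$. As $\sum_j\varepsilon_j=\varepsilon_\sigma$, the map $g=\iota^{-1}\circ G$ has the required property. □

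LEMMA 3. *A complete separable metric space $(Y,d)$ which has approximate barycentres and more than one point is homeomorphic to $\ell^2$.*

*Proof.* Let $Q_n=[0,1]^n$. By Toruńczyk's theorem [19], a complete separable absolute retract $Y$ is homeomorphic to $\ell^2$ provided the following holds. For every open cover $\mathcal U$ and all continuous maps $\varphi_n:Q_n\to Y$, $n\in\mathbb N$, there are continuous maps $\psi_n:Q_n\to Y$ such that each pair $\varphi_n(s),\psi_n(s)$ lies in a member of $\mathcal U$ and the family $\{\psi_n(Q_n)\}$ is discrete.

We first show that $Y$ is an absolute retract. Embed it isometrically in a separable Banach space $Z$. By [8] it suffices to construct a retraction $r:Z\to Y$. The cover of $Z\setminus Y$ by the balls $B(c,\frac14d(c,Y))$, $c\notin Y$, has a star-finite open refinement $\{U_i\}$ by non-empty sets, because separable metric spaces are strongly paracompact [10, §5.3]. Its nerve $P$ is locally finite, and a subordinate partition of unity gives a continuous map $\pi:Z\setminus Y\to P$.

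Choose $z_i\in U_i$ and $y_i\in Y$ with $d(z_i,y_i)\le2d(z_i,Y)$. Apply Lemma 2 with $K_\sigma=\{y_i:i\in\sigma\}$ and $\varepsilon_\sigma=\min_{i\in\sigma}d(z_i,Y)$. Put $r=g\circ\pi$ off $Y$ and $r=\mathrm{id}$ on $Y$.

Let $y\in Y$, $z\notin Y$ and $\delta=d(z,y)$. If $z\in U_i\subseteq B(c,\frac14d(c,Y))$, then $d(c,Y)\le\frac43\delta$. Hence $d(z_i,y)\le2\delta$ and $d(y_i,y)\le6\delta$. This applies to every vertex $i$ of the smallest simplex containing $\pi(z)$. For such $i$, Lemma 2 gives $d(r(z),y_i)\le12\delta+2\delta$. So $d(r(z),y)\le20\delta$, and $r$ is continuous.

Now let $\mathcal U$ and $\varphi_n$ be given. Put $\rho(y)=\frac12\min\{1,\sup_{U\in\mathcal U}d(y,Y\setminus U)\}$. This function is continuous and positive, and the closed ball of radius $\rho(y)$ about $y$ lies in a member of $\mathcal U$. Fix $a,b\in Y$ with $\Delta=d(a,b)>0$, and put
$$\theta(y)=\frac{\rho(y)}{1+d(y,a)+d(y,b)},\qquad H(y,z)=(1-\theta(y))\,d(y,z)+\frac{\theta(y)}2\big(d(a,z)+d(b,z)\big).$$
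Then $H(y,y)\le\rho(y)/2$, and $H(y,z)\ge\theta(y)\Delta/2$ for all $z$.

Suppose $\psi_k$ is defined for $k<n$. Let $K=\varphi_n(Q_n)\cup\bigcup_{k<n}\psi_k(Q_k)$, and let $\varepsilon>0$ be the minimum of $\min\{\rho/2,\theta\Delta/4\}$ on $\varphi_n(Q_n)$. Triangulate $Q_n$ so finely that $H(\varphi_n(\cdot),z)$ oscillates by at most $\varepsilon/3$ on each simplex, for all $z\in K$. At each vertex $v$ choose $y_v$ with $|d(y_v,z)-H(\varphi_n(v),z)|\le\varepsilon/3$ for $z\in K$, which Definition 3 allows. Lemma 2, with $K_\sigma=K$ and $\varepsilon_\sigma=\varepsilon/3$, gives $\psi_n$ such that $|d(\psi_n(s),z)-H(\varphi_n(s),z)|\le\varepsilon$ for $z\in K$. Consequently
$$d(\psi_n(s),\varphi_n(s))\le\rho(\varphi_n(s)),\qquad d(\psi_n(s),\psi_k(Q_k))\ge\theta(\varphi_n(s))\Delta/4\quad(k<n).\tag{1}$$

The compact sets $\psi_n(Q_n)$ are therefore disjoint. If they did not form a discrete family, there would be $n_1<n_2<\cdots$ and points $s_j$ with $\psi_{n_j}(s_j)\to y\in Y$. By (1), the points $x_j=\varphi_{n_j}(s_j)$ would be bounded and satisfy $\theta(x_j)\to0$. Then $\rho(x_j)\to0$, so $x_j\to y$ by (1), and $\rho(y)=0$. This is impossible. □

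We come to the main result.

THEOREM 1. *For a non-empty closed set $X\subseteq L^p$, the following are equivalent.*

(a) *For every $f\in\mathcal C$, every local minimum of $I_f$ in $X$ is a global minimum.*

(b) *$X$ is approximately splittable.*

(c) *For all $f_1,\dots,f_k\in\mathcal C$, the set $\{(I_{f_1}(u),\dots,I_{f_k}(u)):u\in X\}$ has convex closure.*

(d) *For all $f_1,\dots,f_k\in\mathcal C$,*
$$\inf_{u\in X}\max_i I_{f_i}(u)=\sup_{\lambda_i\ge0,\ \sum\lambda_i=1}\ \inf_{u\in X}\sum_i\lambda_iI_{f_i}(u).$$

(e) *For every $f\in\mathcal C$ and every real $r>\inf_XI_f$, the set $\{u\in X:I_f(u)\le r\}$ is connected.*

(f) *Either $X$ is a single point, or all the sets in* (e), *among them $X$ itself, are homeomorphic to $\ell^2$.*

*Proof.* Write $F=(I_{f_1},\dots,I_{f_k})$.

(a)⇒(c). Give $X$ the metric
$$\varrho(u,v)=d(u,v)+\sum_i\int_T|f_i(t,u(t))-f_i(t,v(t))|\,d\mu .$$
It dominates $d$ and has the same convergent sequences, so it is complete and induces the norm topology. The map $F$ is 1-Lipschitz for $\varrho$. Every function $\lambda\cdot F+\varepsilon\varrho(\cdot,u)$ equals $I_f$ for some $f\in\mathcal C$. So Lemma 1 applies.

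(c)⇒(a). Let $u\ne v$ be in $X$ and $0<s<1$. Condition (c) for the pair $(I_f,d(\cdot,u))$ shows that
$$\big((1-s)I_f(u)+sI_f(v),\ s\,d(v,u)\big)\in\overline{\{(I_f(w),d(w,u)):w\in X\}}.\tag{2}$$
If $I_f(v)<I_f(u)$, letting $s\to0$ shows that $u$ is not a local minimum.

(b)⇒(c). Let $\{A_n\}$ be any sequence in $\mathcal F$, and suppose $e_n=w_n-[u,v]_{A_n}\to0$ in $L^p$. For $f\in\mathcal C$ we have, pointwise,
$$|f(\cdot,w_n)-f(\cdot,[u,v]_{A_n})|\le|f(\cdot,u+e_n)-f(\cdot,u)|+|f(\cdot,v+e_n)-f(\cdot,v)| .$$
Therefore
$$I_f(w_n)-I_f([u,v]_{A_n})\to0 .\tag{3}$$
If $\{A_n\}$ is halving, it follows that $F(w_n)\to\frac12(F(u)+F(v))$. So $\overline{F(X)}$ is midpoint convex, hence convex.

(c)⇒(b). Fix $u,v\in X$, put $D=\{u\ne v\}$, and let $\{h_j\}$ be dense in $L^1(T)$. The integrands
$$g(t,z)=\min\{\|z-u(t)\|,\|z-v(t)\|\}^p,\qquad f_j(t,z)=\frac{h_j(t)\,\|z-v(t)\|}{\|z-u(t)\|+\|z-v(t)\|},$$
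with $f_j=0$ for $t\notin D$, belong to $\mathcal C$. We have $I_g(u)=I_g(v)=I_{f_j}(v)=0$ and $I_{f_j}(u)=\int_Dh_j$. By (c), there are $w_n\in X$ with $I_g(w_n)\to0$ and $I_{f_j}(w_n)\to\frac12\int_Dh_j$ for every $j$.

Take a halving sequence $\{C_n\}$ and put
$$A_n=\{t\in D:\|w_n(t)-u(t)\|\le\|w_n(t)-v(t)\|\}\cup(C_n\setminus D).$$
Then $\|w_n-[u,v]_{A_n}\|_p^p=I_g(w_n)\to0$. By (3), $\int_{A_n\cap D}h_j=I_{f_j}([u,v]_{A_n})\to\frac12\int_Dh_j$. Hence $\{A_n\}$ is halving.

(c)⇒(d). The inequality $\ge$ always holds. If $r<\inf_X\max_iI_{f_i}$, the convex set $\overline{F(X)}$ does not meet $(-\infty,r)^k$. Separating these sets gives $\lambda_i\ge0$ with sum $1$ and $\lambda\cdot F\ge r$ on $X$.

(d)⇒(c). Let $y$ be in the convex hull of $F(X)$. Every linear combination of the functionals $I_{f_i}-y_i$ has non-positive infimum on $X$. Applying (d) to the $2k$ functionals $\pm(I_{f_i}-y_i)$ gives $\inf_X\max_i|I_{f_i}-y_i|=0$.

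(c)⇒(f). Assume that $X$ is not a point. The set $Y=\{u\in X:I_f(u)\le r\}$ is complete and separable for $d$. Choose $u_0\in X$ with $I_f(u_0)<r$. By (2), with $u=u_0$ and $s$ small, $Y$ contains another point.

Let $y_i\in Y$, $\theta_i$, $K$ and $\varepsilon$ be as in Definition 3. Take an $\varepsilon/3$-net $z_1,\dots,z_l$ of $K$, and put $G=(I_f,d(\cdot,z_1),\dots,d(\cdot,z_l))$. For $0<s<1$, the point $(1-s)\sum_i\theta_iG(y_i)+sG(u_0)$ lies in $\overline{G(X)}$, and its first coordinate is less than $r$. Taking $s$ small, we find $b\in Y$ with $|d(b,z_j)-\sum_i\theta_id(y_i,z_j)|\le\varepsilon/3$ for all $j$. This $b$ is a $(K,\varepsilon)$-barycentre, so Lemma 3 applies to $Y$.

(f)⇒(e) is clear.

(e)⇒(a). Suppose that $u$ is a local minimum of $I_f$ and that $I_f(v)<I_f(u)$ for some $v\in X$. For small $\varepsilon>0$, the functional $I_g=I_f+\varepsilon d(\cdot,u)$ still satisfies $I_g(v)<I_g(u)$. The set $\{w\in X:I_g(w)\le I_g(u)\}$ contains $v$ and has $u$ as an isolated point. This contradicts (e). □

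The integrands used in the proof of (a)⇒(c) are not differentiable. The next theorem shows that this is not the source of the equivalence.

THEOREM 2. *Let $E=\mathbb R^m$, and suppose that the closed set $X$ is not approximately splittable. Then there is $f\in\mathcal C$, of class $C^\infty$ in $z$, such that $I_f$ has a strict local minimum in $X$ which is not global.*

*Proof.* Theorem 1 gives $f_0\in\mathcal C$, a local minimum $u$ of $I_{f_0}$, and $v\in X$ with a smaller value. Add a small multiple of $|z-u(t)|^p$ to $f_0$, and normalize so that $I_{f_0}(u)=0$. Then, for some $R,\eta>0$ and $B=\{w\in X:\|w-u\|_p\le R\}$,
$$I_{f_0}\ge0\ \text{ on }B,\qquad I_{f_0}(w)\ge3\eta\ \text{ if }w\in X,\ \|w-u\|_p=R,\qquad I_{f_0}(v)\le-3\eta .$$

Fix a measurable $h>0$ with $\int h^p=1$, and a locally finite smooth partition of unity $\{\chi_j\}$ on $\mathbb R^m$ with compact supports. Let $f^j(t,\cdot)$ be the mollification of $f_0(t,\cdot)$ at scale $1/n$, where $n=n_j(t)$ is the least integer for which the error on $\operatorname{supp}\chi_j$ is at most $\eta h(t)^p$. The function $n_j$ is measurable. So $f_1=\sum_j\chi_jf^j$ belongs to $\mathcal C$, is smooth in $z$, and satisfies $|I_{f_1}-I_{f_0}|\le\eta$.

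Put
$$\phi(t,z)=(h(t)^2+|z|^2)^{p/2}-h(t)^p,\qquad\gamma(w,w')=\int_T\phi(t,w(t)-w'(t))\,d\mu .$$
By homogeneity, $|z|^p\le\varepsilon h^p+C_\varepsilon\phi$ for every $\varepsilon>0$. Thus $\gamma$ is continuous, vanishes on the diagonal, and $\gamma(w_n,w_n')\to0$ forces $\|w_n-w_n'\|_p\to0$. Choose $\delta_i>0$ with $(\sum_i\delta_i)\sup_{w\in B}\gamma(v,w)<\eta$.

The Borwein–Preiss principle for such gauge functions [5, Theorem 2.5.2] gives $\bar u,x_i\in B$ with $\sum_i\gamma(x_i,\bar u)<\infty$ and the following property: $\bar u$ is the only minimum point in $B$ of $I_{f_1}+\sum_i\delta_i\gamma(\cdot,x_i)$, and the minimum value is at most $I_{f_1}(u)$. This functional is $I_f$, where
$$f(t,z)=f_1(t,z)+\sum_i\delta_i\,\phi(t,z-x_i(t)).$$
Since $x_i(t)\to\bar u(t)$ a.e., the series converges locally uniformly in $z$, with all its derivatives, off a null set. There we put $f=0$. As $\{x_i\}$ is bounded in $L^p$, we have $f\in\mathcal C$.

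Now $I_{f_0}(\bar u)\le I_f(\bar u)+\eta\le2\eta$, so $\|\bar u-u\|_p<R$. Hence $\bar u$ is a strict local minimum in $X$. Finally, $I_f(v)<-\eta\le I_f(\bar u)$. □

We turn to the class considered in [12]. For a measurable $\alpha:T\to\overline{\mathbb R}$, let
$$\int^*\alpha=\inf\Big\{\int_T\beta\,d\mu:\beta\in L^1(T),\ \beta\ge\alpha\text{ a.e.}\Big\}.$$
This number is finite exactly when $\alpha\in L^1(T)$. For an $\mathcal F\otimes\mathcal B(E)$-measurable $f:T\times E\to\overline{\mathbb R}$, put $I_f(u)=\int^*f(\cdot,u(\cdot))$.

THEOREM 3. *The closed set $X$ is splittable if and only if, for every such $f$, every local minimum $u$ of $I_f$ in $X$ with $I_f(u)\in\mathbb R$ is global.*

*Proof.* Let $X$ be splittable, and let $u,v\in X$ satisfy $I_f(v)<I_f(u)\in\mathbb R$. Take $\beta\in L^1(T)$ with $\beta\ge f(\cdot,v)$ and $\int\beta<I_f(u)$. Take a halving sequence with $w_n=[v,u]_{A_n}\in X$. Then
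$$\limsup_n I_f(w_n)\le\tfrac12\Big(\int\beta+I_f(u)\Big)<I_f(u),\qquad\|w_n-u\|_p^p\to\tfrac12\|v-u\|_p^p .$$
So some $w\in X$ has $I_f(w)<I_f(u)$ and $\|w-u\|_p^p\le\frac23\|v-u\|_p^p$. Repeating the argument with $w$ in place of $v$, and so on, shows that $u$ is not a local minimum.

For the converse, fix $u,v\in X$ and consider the closed set $X_0=\{w\in X:w(t)\in\{u(t),v(t)\}\text{ a.e.}\}$. Given $f\in\mathcal C$, redefine $f(t,z)$ as $+\infty$ for $z\notin\{u(t),v(t)\}$. The hypothesis, applied to this integrand, shows that $X_0$ satisfies (a). By Theorem 1 there are a halving sequence $\{A_n\}$ and points $[u,v]_{A_n'}\in X_0$ such that
$$\int_{A_n\triangle A_n'}\|u-v\|^p\,d\mu\to0 .$$
We may assume that $A_n\triangle A_n'\subseteq\{u\ne v\}$. By absolute continuity, $\int_{A_n\triangle A_n'}|h|\to0$ for every $h\in L^1(T)$. So $\{A_n'\}$ is halving. □

Next we consider the class introduced in [4]. An extended-real functional $J$ on the classes of measurable functions $T\to\overline{\mathbb R}$ is *strictly increasing* if $\alpha\le\beta$ a.e. implies $J(\alpha)\le J(\beta)$, with strict inequality when, in addition, $\alpha\neq\beta$ and $J(\beta)\in\mathbb R$. Put $J_f(u)=J(f(\cdot,u(\cdot)))$. For this class, Bonanno's hypothesis cannot be weakened at all.

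THEOREM 4. *The closed set $X$ is decomposable if and only if, for every strictly increasing $J$ and every $f\in\mathcal C$, every local minimum $u$ of $J_f$ in $X$ with $J_f(u)\in\mathbb R$ is global.*

*Proof.* The "only if" part is [4, Theorem 1]. Its assumption on the topology, that $[u,v]_{A_n}\to v$ whenever $\mu(A_n)\to0$, holds in $L^p$.

Suppose that $u,v\in X$ and $z=[u,v]_A\notin X$. Put $\delta=d(z,X)>0$ and $D=d(u,v)$, and choose $\eta\in(0,1)$ with $4\eta D<\delta$. Define
$$\omega_1=1_A+\eta1_{T\setminus A},\qquad\omega_2=\eta1_A+1_{T\setminus A},\qquad d_i(w,w')=\int_T\omega_i\,\|\kappa(w)-\kappa(w')\|\,d\mu .$$
The metrics $d_i$ are bi-Lipschitz equivalent to $d$. They satisfy $d_1+d_2\ge d$, $d_1(u,z)\le\eta D$ and $d_2(v,z)\le\eta D$.

Apply Ekeland's principle to $d_1(\cdot,z)$ on $(X,d_1)$, with $u_0=u$ and $\varepsilon=\frac12$. We obtain $\bar u\in X$ such that $d_1(\bar u,z)\le\eta D$ and $\bar u$ minimizes $F_1$ on $X$, where
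$$F_i=d_i(\cdot,z)+\tfrac12d_i(\cdot,\bar u).$$
On the other hand, $F_2(\bar u)=d_2(\bar u,z)\ge\delta-\eta D>3\eta D$. By the triangle inequality,
$$F_2(v)\le\tfrac32\eta D+\tfrac12d_2(\bar u,z)<F_2(\bar u).$$
Choose $c\in\mathbb R$ with $F_2(v)<F_1(\bar u)+c<F_2(\bar u)$, and put
$$J(\alpha)=\min\Big\{c+\int^*\omega_1\alpha,\ \int^*\omega_2\alpha\Big\},\qquad f(t,y)=\|\kappa(y)-\kappa(z(t))\|+\tfrac12\|\kappa(y)-\kappa(\bar u(t))\| .$$
If $J(\beta)$ is finite, then $\beta\in L^1(T)$ and both integrals are finite. It follows that $J$ is strictly increasing. Also $f\in\mathcal C$ and $J_f=\min\{F_1+c,F_2\}$. Near $\bar u$ we have $J_f=F_1+c$, so $\bar u$ is a local minimum. But $J_f(v)\le F_2(v)<J_f(\bar u)$. □

In the last two theorems, $T=\Omega$ is a non-empty bounded open subset of $\mathbb R^N$ with Lebesgue measure. Let $\mathcal B=\sum_{|\alpha|=k}B_\alpha\partial^\alpha$, where $k\ge1$ and the $B_\alpha$ are real $m\times l$ matrices. Its symbol and its wave cone are
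$$B(\xi)=\sum_{|\alpha|=k}B_\alpha\xi^\alpha,\qquad\Lambda=\bigcup_{\xi\ne0}\operatorname{im}B(\xi).$$
Let $V$ be the closure of $\{\mathcal B\varphi:\varphi\in C_c^\infty(\Omega,\mathbb R^l)\}$ in $L^p(\Omega,\mathbb R^m)$.

THEOREM 5. *Assume that the rank of $B(\xi)$ is the same for all $\xi\ne0$, and let $u_0\in L^p(\Omega,\mathbb R^m)$. The set $X=u_0+V$ satisfies conditions* (a)–(f) *if and only if $\Lambda$ is a linear subspace.*

*Proof.* The span $W$ of $\Lambda$ is the sum of the images of the $B_\alpha$, so the elements of $V$ take values in $W$. We have $[u,v]_A=\frac12(u+v)+\frac12(2\cdot1_A-1)(u-v)$. Hence (b) holds if and only if every $a\in V$ has the following property:

(∗) there are measurable $s_n:\Omega\to\{-1,1\}$ with $s_n\to0$ weakly\* in $L^\infty$ and $\operatorname{dist}(s_na,V)\to0$ in $L^p$.

Suppose $\Lambda=W$. Let $Q\subseteq\Omega$ be an open cube, let $\xi\ne0$ and $b\in\mathbb R^l$, and put $S(r)=\operatorname{sign}\sin r$. If $\chi\in C_c^\infty(Q)$ and $H$ is a trigonometric polynomial, then
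$$\mathcal B\big(n^{-k}\chi\,H(n\xi\cdot x)\,b\big)=\chi\,H^{(k)}(n\xi\cdot x)\,B(\xi)b+O(1/n)$$
uniformly. We can take $0\le\chi\le1$ close to $1_Q$ in $L^p$, and $H^{(k)}$ close to $S$ in $L^p(0,2\pi)$. Thus $1_QB(\xi)b$ satisfies (∗), with $s_n=S(n\xi\cdot x)$. Choosing the signs cube by cube, we get (∗) for every $W$-valued step function on finitely many disjoint cubes. By density and a diagonal argument, (∗) holds for every $a\in L^p(\Omega,W)$.

Suppose now that there is $e\in W\setminus\Lambda$. Let $\Pi(\xi)$ be the orthogonal projection onto $(\operatorname{im}B(\xi))^\perp$. By the constant rank assumption,
$$q(\xi)=\Pi(\xi)e\,/\,|\Pi(\xi)e|^2$$
is smooth for $\xi\ne0$, and it is homogeneous of degree $0$. Define $\mathcal M$ on $L^2(\mathbb R^N,\mathbb R^m)$ by $\widehat{\mathcal Mw}=q\cdot\hat w$. Then $\mathcal M\mathcal B\varphi=0$ for test functions $\varphi$, and $\mathcal M(ge)=g$ for scalar $g\in L^2$. By Calderón–Zygmund theory [17], $\mathcal M$ is of weak type $(1,1)$, and off the support of $w$ it is given by a convolution kernel that is smooth away from the origin.

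Write $e=\sum_\alpha B_\alpha b_\alpha$. Cutting off the polynomial $\sum_\alpha b_\alpha x^\alpha/\alpha!$, we obtain a test function $\varphi$ such that $a=\mathcal B\varphi$ equals $e$ on an open ball $D\subseteq\Omega$. If $a$ satisfied (∗), we could write $s_na=\mathcal B\varphi_n+r_n$, with test functions $\varphi_n$ and $\|r_n\|_1\to0$. Applying $\mathcal M$ gives
$$s_n=\mathcal Mr_n-\mathcal M(1_{\Omega\setminus D}\,s_na)\qquad\text{a.e. in }D .$$
The first term tends to $0$ in measure. The second tends to $0$ pointwise in $D$, because $s_n\to0$ weakly\*. This contradicts $|s_n|=1$. □

For scalar gradients more is true: no regularity of the integrand is needed.

THEOREM 6. *Let $u_0\in W^{1,p}(\Omega)$ be real-valued, and give $Y=u_0+W_0^{1,p}(\Omega)$ the norm topology. The set $X=\{\nabla u:u\in Y\}$ is closed and splittable, but not decomposable. Consequently:*

(i) *for every jointly measurable $f:\Omega\times\mathbb R^N\to\overline{\mathbb R}$, every local minimum in $Y$ of $u\mapsto\int^*f(x,\nabla u)$ with finite value is global;*

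(ii) *if the sets $K(x)\subseteq\mathbb R^N$ are closed, then $\{u\in Y:\nabla u(x)\in K(x)\text{ a.e.}\}$ is empty, a single point, or homeomorphic to $\ell^2$.*

*Proof.* By Poincaré's inequality, $X$ is closed and $\nabla:Y\to X$ is a homeomorphism. Let $u,v\in Y$, $w=u-v$ and $D=\{\nabla w\ne0\}$. Put $S_n=\{r:\sin nr>0\}$ and $\theta_n(r)=\int_0^r1_{S_n}$. Take a halving sequence $\{C_n\}$, and let
$$A_n=\{x\in D:w(x)\in S_n\}\cup(C_n\setminus D).$$
By the chain rule, $v+\theta_n(w)\in Y$ and its gradient is $[\nabla u,\nabla v]_{A_n}$.

The gradient of $w$ vanishes a.e. on the inverse image of any null subset of $\mathbb R$. So, for $h\in L^1(\Omega)$, the image of the measure $1_Dh\,dx$ under $w$ is absolutely continuous. Since $1_{S_n}\to\frac12$ weakly\* in $L^\infty(\mathbb R)$, the sequence $\{A_n\}$ is halving. Thus $X$ is splittable.

If $w\ne0$ and $A=\{\partial_1w>0\}$, then $[\nabla u,\nabla v]_A$ does not have the same integral as $\nabla v$, so it is not in $X$. Assertion (i) follows from Theorem 3. The gradients of the functions in (ii) form a closed set, splittable by the same $A_n$, so (ii) follows from Theorem 1. □

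REMARK 1. On decomposable sets, (a) is contained in [12], and (c) and (d) are classical consequences of Lyapunov's theorem (see, for instance, [1]). For $X=L^p$, (e) is contained in [16]. Closed decomposable subsets of separable $L^1$ spaces are absolute retracts by [7], and a larger class of retracts is found in [6]. Spaces of all measurable functions with values in a non-trivial Polish space, under convergence in measure, were identified with $\ell^2$ in [3]. What Theorem 1 adds is that (a), or (e), *forces* the other conditions, and that (f) then holds without decomposability.

Lemma 1 is in the spirit of Vlasov's convexity theorems for Chebyshev sets [21]. The retraction in Lemma 3 follows Dugundji's scheme [8], and the use of Toruńczyk's criterion is close to Uspenskij's for the Urysohn space [20]. The signs in (∗) are those of the theory of narrow operators [15]. The oscillation and multiplier arguments of Theorem 5 are standard tools of compensated compactness (see [11]). That incompatible gradients can create metastable states was shown by Ball and James [2].

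REMARK 2. The cone $\Lambda$ is linear for the scalar gradient and for the curl in $\mathbb R^3$. For $N\ge2$, it is not linear for the gradient of $\mathbb R^l$-valued maps with $l\ge2$, for the symmetric gradient, or for the Hessian. In those cases Theorems 2 and 5 produce strict non-global local minima on every bounded domain and for all boundary data. This does not conflict with Taheri's results [18] for star-shaped domains and linear data, since our integrands depend on $x$.

The constant rank assumption cannot simply be dropped. Take $N=3$ and $\mathcal B\varphi=(\partial_1\varphi,\partial_2\varphi)$ with $\varphi$ valued in $\mathbb R^2$. Then $\Lambda$ is not linear, but $V$ is invariant under multiplication by bounded functions of $x_3$, and so it is splittable.

REMARK 3. Let $\mu(T)=1$, let $\nu$ be a probability measure on $\mathbb R^m$ with finite $p$-th moment, and let $X$ be the set of functions with law $\nu$. For $u,v\in X$ and any halving sequence, the law of $[u,v]_{A_n}$ tends to $\nu$ in the Wasserstein distance $W_p$. Moreover, the $L^p$-distance from a function $z$ to $X$ equals the $W_p$-distance from its law to $\nu$. For simple $z$ this follows by realizing an optimal plan on the non-atomic level sets, and the general case follows by density. So $X$ is approximately splittable, and Theorem 1 applies to Monge's transport problem with any cost in $\mathcal C$.

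REMARK 4. Let $\mu(T)=1$, and let $S_1,\dots,S_k$ be invertible measure-preserving maps that generate an ergodic action. Put
$$X=\{(u,u\circ S_1,\dots,u\circ S_k):u\in L^p(T)\}.$$
Then $X$ is approximately splittable exactly when there are sets $A_n$ with $\mu(A_n)\to\frac12$ and $\mu(A_n\triangle S_i^{-1}A_n)\to0$ for all $i$. Necessity follows by splitting the constants $1$ and $0$. For sufficiency, every weak\* cluster point of $1_{A_n}$ is invariant, so $\{A_n\}$ is halving, and the elements of $X$ generated by $[u,v]_{A_n}$ serve as the $w_n$.

By [14], such sets exist exactly when the action is not strongly ergodic. Thus strong ergodicity is equivalent to the existence of a non-global local minimum for some functional $\int_Tf(t,u,u\circ S_1,\dots,u\circ S_k)\,d\mu$ with $f\in\mathcal C$.

This set $X$ is never splittable, since an exact splitting of $1$ and $0$ requires an invariant set. An irrational rotation is not strongly ergodic, so it separates Theorem 1 from Theorem 3. Theorem 6 separates Theorem 3 from Theorem 4. The three classes of sets are therefore distinct.
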